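# A Short Consistency Proof for the DOP* Estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A statistical parser learns a distribution over parse trees from a treebank. Its estimator is *consistent* if the learned distribution converges to the one that generated the data. Zollmann and Sima'an proved that DOP\*, their estimator for Data-Oriented Parsing, is consistent for every distribution over parse trees.

This paper derives their theorem from one deterministic inequality. The DOP\* probability of a tree differs from its held-out relative frequency by at most the fraction of held-out trees that are missing from the extraction corpus. Taking expectations gives consistency, together with an explicit error bound. Like the original proof, ours uses the convention that the start symbol labels only the root. We show that the theorem is false without this convention, and that a finite expected number of start symbols can replace it.

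*Keywords:* Data-Oriented Parsing, consistency, held-out estimation, missing mass

## 1. Motivation

Data-Oriented Parsing (DOP) builds analyses of new sentences from fragments of the trees in a treebank [2]. Fragments may have any size, so a tree usually has many derivations, and the treebank does not record which one was used. This makes fragment weights hard to estimate. Johnson [5] showed that the original method, DOP1, need not converge to the distribution that generated the treebank.

Zollmann and Sima'an [10] answered this with the estimator DOP\*. It takes fragments from one part of the treebank and weights them by their use in shortest derivations of the other part. Their main result [10, Theorem 5.1] is that DOP\* is consistent for all distributions over parse trees.

We give a simpler proof of that result. The idea is to compare DOP\* with the relative frequencies in the held-out corpus before the true distribution enters the argument. This comparison holds for every treebank and treats all trees alike. What remains is to compute one expectation and one binomial variance.

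Section 2 fixes the definitions. Section 3 describes DOP\* and earlier work on it. Section 4 contains the proof, followed by two results on the start symbol that the proof does not depend on. Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

Fix finite sets of terminals and nonterminals, and a nonterminal $S$, the start symbol. A *parse tree* is a finite ordered tree with terminals at its leaves and nonterminals at its other nodes. Its root, and no other node, is labeled $S$. We write $\Omega$ for the countable set of parse trees and $\mathcal M_0$ for the set of all probability distributions over $\Omega$.

The convention on $S$ is not listed among the definitions of [10], but it is the setting of the proof given there: Equation (17) of that paper rests on every derivation having exactly one fragment with root $S$. Arbitrary trees can be brought into this form by placing a fresh start symbol above their roots. Subsection 4.2 treats the case where the convention is dropped.

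A *treebank* is a finite sequence of parse trees. For a treebank $B$, we write $C(t,B)$ for the number of entries equal to $t$, and $t\in B$ if that number is positive.

### 2.2. Fragments and Parse Probabilities

A *fragment* of a tree is a connected subgraph made up of one or more of its context-free productions. In particular, every parse tree is a fragment of itself. A *derivation* of $t$ is a sequence of fragments $\langle f_1,\dots,f_k\rangle$ that builds $t$ from a single node $S$. Each fragment in turn is substituted at the leftmost nonterminal leaf, whose label must equal the fragment's root label.

Let $\pi$ assign nonnegative weights to finitely many fragments, so that for each root label that occurs, the weights of the fragments with that label sum to one. All other fragments have weight zero. The *parse probability* $p_\pi(t)$ is the sum of $\pi(f_1)\cdots\pi(f_k)$ over all derivations of $t$. It satisfies

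$$\sum_{t\in\Omega}p_\pi(t)\le 1. \tag{1}$$

To see this, start from $S$ and keep expanding the leftmost nonterminal leaf by a matching fragment drawn according to $\pi$, aborting if there is none. The product $\pi(f_1)\cdots\pi(f_k)$ is the probability that this process carries out the derivation $\langle f_1,\dots,f_k\rangle$ and stops. Different derivations give disjoint events.

### 2.3. Consistency

Let $\mathrm{TB}$ consist of $n$ independent samples from $p\in\mathcal M_0$, and let $p_{\mathrm{TB}}$ denote the parse probabilities that an estimator computes from it. As in [10], the estimator is *consistent for* $p$ if

$$\lim_{n\to\infty}\ \sup_{t\in\Omega}\ \mathbb P\bigl(|p_{\mathrm{TB}}(t)-p(t)|\ge\varepsilon\bigr)=0\qquad\text{for every }\varepsilon>0. \tag{2}$$

It is *consistent w.r.t.* $\mathcal M_0$ if this holds for all $p\in\mathcal M_0$.

## 3. Overview of DOP*

### 3.1. The Estimator

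Fix a ratio $r\in(0,1)$, and put $h=\lceil rn\rceil$ and $m=n-h$. Both numbers tend to infinity with $n$. Figure 1 defines the estimator.

> 1. Divide $\mathrm{TB}$ into an *extraction corpus* $\mathrm{EC}$ with $m$ entries and a *held-out corpus* $\mathrm{HC}$ with $h$ entries.
> 2. For every entry of $\mathrm{HC}$, choose a shortest derivation among those using only fragments of trees in $\mathrm{EC}$. Skip entries that have no such derivation.
> 3. Let $c(f)$ be the total number of uses of the fragment $f$ in the chosen derivations. Let $Z_A$ be the sum of $c(f)$ over the fragments with root label $A$.
> 4. Give each $f$ with $c(f)>0$ the weight $\pi(f)=c(f)/Z_{\mathrm{root}(f)}$, and return $p_{\mathrm{TB}}=p_\pi$.

*Figure 1: The estimator DOP\* of [10].*

The positions assigned to $\mathrm{EC}$ and $\mathrm{HC}$ are chosen independently of the trees, so the two corpora are independent samples from $p$. Ties in Step 2 may be broken in any way. An entry's unit count may also be shared among several shortest derivations, as [10] allows. All arguments below cover both options.

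### 3.2. Earlier Work

DOP\* and a proof of its consistency appear in Zollmann's thesis [9] and then in [10]. The preference for shortest derivations follows Bod [3]. Prescher et al. [7] discuss the consistency of DOP estimators in general. Nguyen [6] and Zuidema [11] study other criteria, concerning the ranking of trees and the recovery of fragment weights. We know of no later simplification of the proof in [10].

That proof chooses a finite set $T$ of trees with probability at least $1-\varepsilon/2$ and establishes three claims. The first bounds the probability that the held-out frequencies on $T$ have total error at least $\varepsilon/(2|T|)$. The second bounds the probability that a held-out member of $T$ is absent from $\mathrm{EC}$. The third shows that the estimate is accurate outside these two events, by separate upper and lower bounds on $T$ and on its complement.

We keep two ideas from the third claim and prove what we need of them below. A tree in $\mathrm{EC}$ is its own shortest derivation, which bounds its probability from below. A bound on total mass then turns lower bounds into upper bounds, a device also familiar from Scheffé's theorem [8]. Our change is to apply these ideas to the held-out frequencies instead of $p$, which removes the set $T$, both exceptional events and the case analysis. The resulting error term is the expected *missing mass*, a classical quantity [4, 1].

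## 4. Properties of DOP*

### 4.1. Consistency

**Theorem 4.1** *DOP\* is consistent w.r.t. $\mathcal M_0$. Moreover, for every $p\in\mathcal M_0$,*

$$\mathbb E\,\sup_{t\in\Omega}|p_{\mathrm{TB}}(t)-p(t)|\ \le\ \sum_{t\in\Omega}p(t)\bigl(1-p(t)\bigr)^m+\frac1{\sqrt h}. \tag{3}$$

*Proof.* Let $\hat p(t)=C(t,\mathrm{HC})/h$, and let $U$ be the fraction of the entries of $\mathrm{HC}$ that do not occur in $\mathrm{EC}$.

**Claim** *For every treebank and every $t\in\Omega$, we have $|p_{\mathrm{TB}}(t)-\hat p(t)|\le U$.*

*Proof.* Put $g(t)=\hat p(t)$ if $t\in\mathrm{EC}$ and $g(t)=0$ otherwise, so that $\sum_t g(t)=1-U$.

If $g(t)>0$, then $t$ occurs in both corpora. Its only shortest derivation is therefore $\langle t\rangle$, and $c(t)\ge C(t,\mathrm{HC})$. Every derivation has exactly one fragment with root $S$, so $Z_S\le h$. Hence

$$p_{\mathrm{TB}}(t)\ \ge\ \pi(t)\ =\ c(t)/Z_S\ \ge\ g(t).$$

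Thus $p_{\mathrm{TB}}-g$ is nonnegative on $\Omega$, and by (1) it sums to at most $U$. The function $\hat p-g$ is also nonnegative and sums to $U$. Both functions take their values in $[0,U]$, so they differ by at most $U$. ◀

A given entry of $\mathrm{HC}$ equals $t$ with probability $p(t)$. Independently, $t$ is absent from $\mathrm{EC}$ with probability $(1-p(t))^m$. Therefore

$$\mathbb E\,U=\sum_t p(t)\bigl(1-p(t)\bigr)^m .$$

Since $h\hat p(t)$ is binomial with parameters $h$ and $p(t)$,

$$\Bigl(\mathbb E\sup_t|\hat p(t)-p(t)|\Bigr)^2\le\ \mathbb E\sum_t\bigl(\hat p(t)-p(t)\bigr)^2=\sum_t\frac{p(t)(1-p(t))}{h}\le\frac1h .$$

The Claim and the triangle inequality now give (3).

Each term of the series in (3) tends to zero as $m\to\infty$ and is at most $p(t)$. By dominated convergence, the right-hand side of (3) tends to zero as $n\to\infty$. Markov's inequality yields (2). □

### 4.2. The Role of the Start Symbol

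A tree whose root is not labeled $S$ has no derivation, so no DOP estimator can give it positive probability. It remains to examine the other half of our convention. In this subsection only, we let $\Omega$ contain all trees with root label $S$, including those in which $S$ labels further nodes. Write $\sigma(t)\ge1$ for the number of nodes of $t$ labeled $S$. Inequality (1) remains valid.

If $\sigma$ has finite mean, the proof above needs only a different denominator.

**Theorem 4.2** *If $S$ may occur below the root, DOP\* is consistent for every $p$ with $\sum_t\sigma(t)p(t)<\infty$.*

*Proof.* Let $K$ be the number of entries of $\mathrm{HC}$ that occur in $\mathrm{EC}$, and let $W$ be the sum of $\sigma$ over the other entries. Then $h\le K+W$.

Each entry of the first kind contributes one to $Z_S$. Any other entry $t$ contributes at most $\sigma(t)$, because the fragments of a derivation are rooted at distinct nodes of $t$. So $Z_S\le K+W$ as well.

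Put $g(t)=C(t,\mathrm{HC})/(K+W)$ for $t\in\mathrm{EC}$ and $g(t)=0$ otherwise. As in the Claim, $p_{\mathrm{TB}}\ge g$ and $\hat p\ge g$, and therefore

$$\sup_t|p_{\mathrm{TB}}(t)-\hat p(t)|\ \le\ 1-\sum_t g(t)\ =\ \frac{W}{K+W}\ \le\ \frac Wh .$$

The expectation of $W/h$ is $\sum_t\sigma(t)p(t)(1-p(t))^m$, which tends to zero by dominated convergence. The proof ends as for Theorem 4.1. □

Without any condition on $S$, a single large held-out tree can dominate $Z_S$. The next result shows that no proof of Theorem 4.1 can simply omit the convention.

**Theorem 4.3** *If $S$ may occur below the root, there is a distribution for which DOP\* is inconsistent, whatever the ratio $r\in(0,1)$.*

*Proof.* For $j\ge1$, let $L_j=2^{j(j-1)}$, so that $L_1=1$ and $L_{j+1}=4^jL_j$. Let $t_j$ be the tree formed by $L_j-1$ applications of $S\to a\,S$ followed by one of $S\to a$. Put $p(t_j)=2^{-j}$.

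Consider the sample sizes $n=2^j$ with $j\ge2$, and call $t_i$ *long* if $i>j$. The long trees have total probability $1/n$. Let $E_n$ be the event that $\mathrm{EC}$ contains $t_2$ but no long tree, while $\mathrm{HC}$ contains a long tree. By independence of the two corpora,

$$\mathbb P(E_n)\ \ge\ \Bigl(\bigl(1-\tfrac1n\bigr)^m-\bigl(\tfrac34\bigr)^m\Bigr)\Bigl(1-\bigl(1-\tfrac1n\bigr)^h\Bigr)\ \longrightarrow\ e^{-(1-r)}\bigl(1-e^{-r}\bigr)>0 .$$

Suppose $E_n$ occurs. A long held-out tree is then derivable, because $t_2$ supplies both productions. It has at least $L_{j+1}=n^2L_j$ production occurrences, whereas a fragment from $\mathrm{EC}$ has at most $L_j$. Each of its derivations from these fragments thus has length at least $n^2$. All fragments have root $S$, so $Z_S\ge n^2$.

The tree $t_1$ is the single production $S\to a$. As a fragment it is used at most once per derivation, so $c(t_1)\le h\le n$. Its only derivation is $\langle t_1\rangle$, whence

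$$p_{\mathrm{TB}}(t_1)=c(t_1)/Z_S\le 1/n\le 1/4 .$$

Since $p(t_1)=1/2$, condition (2) fails for $\varepsilon=1/4$. □

## 5. Conclusions

DOP\* is consistent because it departs from the held-out relative frequencies by no more than the share of held-out trees missing from the extraction corpus, and the expectation of that share tends to zero. This argument proves the theorem of Zollmann and Sima'an for all distributions, with no assumption on their support or tails. It also bounds the expected error simultaneously over all trees.

When the start symbol may recur, a finite expected number of its occurrences is sufficient for consistency, and some condition is necessary. We leave open the exact characterization of the distributions for which DOP\* is consistent in that setting.
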